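# HOW MUCH CAN THE CHOICE OF HALFSPACES ACCELERATE RELAXED CQ ALGORITHMS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much a relaxed CQ algorithm can gain from the choice of its halfspaces, a question suggested by the modified algorithm of Yu and Wang. We consider a consistent split feasibility problem with bounded $C$ and stepsizes at most $\gamma<2/\|A\|^2$. We count the iterations needed to come within distance $\eta$ of the solution set from the worst initial point in $C$. For each such problem we prove a lower bound valid for every choice of halfspaces, and we show that it is attained to leading order once an idle coordinate is appended to the problem. Moreover, if some choice needs at most $a\eta^{-\nu}$ iterations for all small $\eta$, then exact projections with stepsize $\gamma$ need at most $(\Lambda(\nu)a+o(1))\eta^{-\nu}$, where $\Lambda(\nu)=(\nu+2)^{\nu+2}/(8\nu^{\nu+1})$. The lower bound and this comparison extend to the split equality problem. Finally, we show that $\Lambda(\nu)$ is sharp for the split feasibility problem. It is attained by the algorithm of Yu and Wang, with the unregularized stepsize and a level function adapted to $\eta$.

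**Key Words and Phrases:** Split feasibility problem, split equality problem, relaxed CQ algorithm, lower bound, error bound.

**2020 Mathematics Subject Classification:** 47J25, 65J15, 90C25, 90C60.

## 1. Introduction

Suppose that $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and that $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty, closed and convex. The split feasibility problem (SFP) of Censor and Elfving [8] asks for a point of
$$S=\{x\in C\mid Ax\in Q\}.\tag{1.1}$$
Its basic solution method is Byrne's CQ algorithm [7],
$$x_{n+1}=P_C(x_n-\gamma A^*(I-P_Q)Ax_n),\qquad 0<\gamma<2/\|A\|^2.\tag{1.2}$$

If $C=\{c\le0\}$ and $Q=\{q\le 0\}$ for convex functions $c$ and $q$, then every point $z$ yields a halfspace
$$H_c(z)=\{x\mid c(z)+\langle\xi,x-z\rangle\le0\}\supseteq C,\qquad \xi\in\partial c(z),$$
and $H_q$ is defined likewise. Yang [16] replaced $C$ and $Q$ in (1.2) by $C_n=H_c(x_n)$ and $Q_n=H_q(Ax_n)$. López et al. [10] added a self-adaptive stepsize, and balls were used instead of halfspaces in [18]. Later, Yu and Wang [17] moved the linearization of $c$ to the updated point:
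$$y_n=x_n-\tau_nA^*(I-P_{Q_n})Ax_n,\qquad x_{n+1}=P_{H_c(y_n)}(y_n),\tag{1.3}$$
where
$$\tau_n=\frac{\rho_n\|(I-P_{Q_n})Ax_n\|^2}{2(\|A^*(I-P_{Q_n})Ax_n\|+\epsilon)^2},\qquad 0<\rho_n<4.\tag{1.4}$$
They take $\epsilon>0$, while $\epsilon=0$ gives the stepsize of [10] (we put $\tau_n=0$ if the denominator vanishes). They proved weak convergence, and in their LASSO experiments (1.3) used about 30 to 43 percent fewer iterations than the algorithm of [10].

The split equality problem (SEP) of Moudafi [12] involves two bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, and asks for
$$x\in C,\ y\in Q\quad\text{with}\quad Ax=By.\tag{1.5}$$
Yu and Wang made the same change in Moudafi's relaxed alternating CQ algorithm [13] for this problem.

Since a different linearization point can save iterations, one may ask how many the best possible points would save. Upper bounds on iteration counts under error bounds are well developed [2, 5, 6, 9], also for outer approximate projections [1]. In the converse direction, Luke, Teboulle and Thao [11] showed that error bounds are necessary for the linear convergence of fixed point iterations, including exact alternating projections. These converse results concern a given operator. Our question concerns all halfspace choices on one problem, including choices that know the solution. To our knowledge it has not been answered.

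Let $S\neq\emptyset$, let $C$ be bounded, and let the stepsizes be at most $\gamma$. Denote by $N_*(\eta)$ and $N_{CQ}(\eta)$ the numbers of iterations that the best choice and (1.2), respectively, need to come within distance $\eta$ of $S$ from every initial point in $C$. Put
$$\kappa(\eta)=\sup_{z\in C\setminus S}\frac{2(\operatorname{dist}(z,S)-\eta)_+^2}{\gamma\operatorname{dist}(Az,Q)^2},\qquad \Lambda(\nu)=\frac{(\nu+2)^{\nu+2}}{8\nu^{\nu+1}}.\tag{1.6}$$
We prove that
$$\sqrt{\kappa(\eta)}-2\le\sqrt{N_*(\eta)}\le\sqrt{\kappa(\eta)}+13.$$
The first inequality always holds. The second holds after appending an idle coordinate, which changes neither $\kappa$ nor $N_{CQ}$. From the first we deduce that, for every $\nu>0$,
$$\limsup_{\eta\to0}\eta^\nu N_{CQ}(\eta)\le\Lambda(\nu)\limsup_{\eta\to0}\eta^\nu N_*(\eta).\tag{1.7}$$
For instance, at the rate $n^{-1/2}$ the gain in this sense is at most $\Lambda(2)=4$.

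In an infinite-dimensional example, (1.3) with $\epsilon=0$ attains the factor $\Lambda(\nu)$, provided that the function $c$ describing $C$ is chosen according to $\eta$. So the idea of [17] can beat even exact projections, and (1.7) is its limit. We also show that $\epsilon>0$, together with $\sup_n\rho_n<4$, forces at least order $\eta^{-2}$ iterations whenever $C\ne S$. Inertial steps and over-relaxed projections onto $C_n$ are outside the scope of this paper.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$, $\sup\emptyset=0$ and $\sigma_D(v)=\sup_{z\in D}\langle v,z\rangle$. For the SFP we put
$$d(x)=\operatorname{dist}(x,S),\quad \varphi(x)=\operatorname{dist}(Ax,Q),\quad f=\tfrac12\varphi^2,\quad L=\|A\|^2.$$

**Lemma 2.1.** [3] *Let $D$ be a nonempty closed convex subset of a Hilbert space.*

(1) *$\langle x-P_Dx,P_Dx-z\rangle\ge0$ for all $z\in D$.*

(2) *Every subgradient $v$ of $\operatorname{dist}(\cdot,D)$ at $x$ satisfies $\|v\|\le1$ and $\sigma_D(v)=\langle v,P_Dx\rangle=\langle v,x\rangle-\operatorname{dist}(x,D)$.*

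**Lemma 2.2.** [3, 7, 10] *The function $f$ is convex, $\nabla f=A^*(I-P_Q)A$, and the following hold.*

(1) *$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\frac L2\|x'-x\|^2$.*

(2) *$\langle\nabla f(x),x-z\rangle\ge2f(x)$ whenever $Az\in Q$.*

(3) *If $x\in C$ and $x'=P_C(x-\gamma\nabla f(x))$, then $(\frac1\gamma-\frac L2)\|x'-x\|^2\le f(x)-f(x')$.*

**Lemma 2.3.** [19, Theorem 2.4.18] *Let $\psi_t$, $t\in[0,T]$, be continuous convex functions on a Hilbert space, with $t\mapsto\psi_t(x)$ continuous for each $x$. Then $\partial(\max_t\psi_t)(x)$ is the closed convex hull of the sets $\partial\psi_t(x)$ over those $t$ that attain the maximum.*

The next lemma is the usual passage from an error bound to a rate (cf. [6, 9]), with the constants that we need.

**Lemma 2.4.** *Let $K:(0,\infty)\to(0,\infty]$, and let $\{u_n\}$ be a nonincreasing sequence in $[0,R]$ such that*
$$u_n^2-u_{n+1}^2\ge\frac{4(u_{n+1}-\eta)_+^2}{K(\eta)}\qquad(n\ge0,\ \eta>0).\tag{2.1}$$

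(i) *If $0<\delta<1$ and $0<\eta<R$, then $u_n\le\eta$ for $n\ge\big(1+\frac{K(\delta\eta)}{2(1-\delta)^2}\big)\ln\frac R\eta$.*

(ii) *If $a,\nu>0$ and $K(\eta)\le a\eta^{-\nu}$ for all small $\eta$, then $u_n\le\eta$ for $n\ge(\Lambda(\nu)a+o(1))\eta^{-\nu}$ as $\eta\to0$. The term $o(1)$ does not depend on the sequence.*

*Proof.* (i) Suppose that $u_n>\eta$, and put $b=4(1-\delta)^2/K(\delta\eta)$. We may assume $b>0$. By (2.1) at $\delta\eta$, we have $u_j^2\ge(1+b)u_{j+1}^2$ for $j<n$. Hence $n\ln(1+b)<2\ln(R/\eta)$. Now use $1/\ln(1+b)\le1/b+1/2$.

(ii) If $u=u_{n+1}$ is positive and small, then (2.1) at $\eta=\nu u/(\nu+2)$ gives $u_n^2\ge u^2(1+bu^\nu)$, where now $b=2/(\nu\Lambda(\nu)a)$. Thus
$$u_{n+1}^{-\nu}-u_n^{-\nu}\ge u^{-\nu}\big(1-(1+bu^\nu)^{-\nu/2}\big),$$
and the right side tends to $1/(\Lambda(\nu)a)$ as $u\to0$. Given $0<\theta<1$, it is therefore at least $\theta/(\Lambda(\nu)a)$ for $u$ below some small $\eta_1$. By (i), $u_{n_1}\le\eta_1$ for an $n_1$ independent of the sequence. Summing from $n_1$, we get $u_n\le\eta$ for $n\ge n_1+\Lambda(\nu)a\eta^{-\nu}/\theta$. $\square$

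## 3. The best choice of halfspaces for the split feasibility problem

In this section we work under two assumptions.

(A1) The set $S$ is nonempty and $C$ is bounded.

(A2) The number $\gamma>0$ satisfies $\gamma L<2$.

**Algorithm 3.1.** Let $x_0\in C$. Given $x_n$, choose in any manner a stepsize $\gamma_n\in[0,\gamma]$ and closed convex sets $C_n\supseteq C$ and $Q_n\supseteq Q$. Put
$$y_n=x_n-\gamma_nA^*(I-P_{Q_n})Ax_n,\qquad x_{n+1}=P_{C_n}(y_n).\tag{3.1}$$

We call any such sequence a *run*. Let $N_*(\eta)$ be the least $N$ such that from every $x_0\in C$ some run has $d(x_N)\le\eta$. The run may depend on $x_0$, on $\eta$ and on the whole problem. Let $N_{CQ}(\eta)$ be the least $N$ such that (1.2) gives $d(x_N)\le\eta$ for every $x_0\in C$. Both numbers may be infinite. When $\kappa(\eta)$ is finite, it is the least constant in the error bound
$$d(z)\le\eta+\sqrt{\kappa(\eta)\gamma f(z)}\qquad(z\in C).\tag{3.2}$$

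**Remark 3.2.** (1) Replacing $A,Q$ by $\sqrt\gamma A,\sqrt\gamma Q$, we may take $\gamma=1$ and $L<2$. We do so in the proofs up to Corollary 3.7. Put $e_n=\gamma_n(I-P_{Q_n})Ax_n$ and $p_n=y_n-x_{n+1}$. Then $y_n=x_n-A^*e_n$, and Lemma 2.1(1) together with $0\le\gamma_n\le1$ gives
$$\langle e_n,Ax_n-e_n\rangle\ge\sigma_Q(e_n),\qquad\langle p_n,x_{n+1}\rangle\ge\sigma_C(p_n).\tag{3.3}$$
Conversely, any $e_n,p_n$ satisfying (3.3) come from a step (3.1). Take $\gamma_n=1$ and
$$Q_n=\{y\mid\langle e_n,y-Ax_n+e_n\rangle\le0\},\qquad C_n=\{x\mid\langle p_n,x-x_{n+1}\rangle\le0\}.$$

(2) The stepsize (1.4), with $\epsilon\ge0$ and $\rho_n\le\rho<4$, may exceed $2/L$. It is still covered, for the equivalent problem with data $(I,C,A^{-1}(Q))$ and $\gamma=\rho/2$. Indeed, let $e=(I-P_{Q_n})Ax_n$ and $e'=(2\tau_n/\rho)A^*e$. If $Ax\in Q$, then
$$\langle e',x_n-x\rangle\ge(2\tau_n/\rho)\|e\|^2\ge\|e'\|^2.$$
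Hence $x_n-e'$ is the projection of $x_n$ onto a closed convex set containing $A^{-1}(Q)$, and $y_n=x_n-\frac\rho2e'$.

Testing a Fejér inequality at a non-solution is a familiar device in subgradient methods; see, e.g., [14]. To obtain the sharp constant, we shift the test point by half a gradient step.

**Theorem 3.3.** *Assume* (A1) *and* (A2). *Let $z\in C$ and $\hat z=z-\frac\gamma2\nabla f(z)$. Then every run satisfies*
$$\|x_{n+1}-\hat z\|^2\le\|x_n-\hat z\|^2+\gamma f(z).\tag{3.4}$$
*Consequently $\|x_n-x_0\|\le(\sqrt n+2)\sqrt{\gamma f(x_0)}$, and*
$$\sqrt{N_*(\eta)}\ge\sqrt{\kappa(\eta)}-2\qquad(\eta>0).\tag{3.5}$$

*Proof.* Let $r=(I-P_Q)Az$, so that $\hat z=z-\frac12A^*r$ and $f(z)=\frac12\|r\|^2$. Since $Az-r\in Q$, (3.3) gives $\langle e_n,A(x_n-z)\rangle\ge\|e_n\|^2-\langle e_n,r\rangle$. Hence
$$\begin{aligned}\|y_n-\hat z\|^2-\|x_n-\hat z\|^2&=-2\langle e_n,A(x_n-z)\rangle-\langle A^*e_n,A^*r\rangle+\|A^*e_n\|^2\\&\le f(z)-2\|e_n-\tfrac r2\|^2+\|A^*(e_n-\tfrac r2)\|^2-\tfrac14\|A^*r\|^2.\end{aligned}$$
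Since $\langle p_n,x_{n+1}-z\rangle\ge0$, we also have
$$\|x_{n+1}-\hat z\|^2-\|y_n-\hat z\|^2\le-\langle p_n,A^*r\rangle-\|p_n\|^2=\tfrac14\|A^*r\|^2-\|p_n+\tfrac12A^*r\|^2.$$
Adding these, we obtain
$$\|x_{n+1}-\hat z\|^2\le\|x_n-\hat z\|^2+f(z)-(2-L)\|e_n-\tfrac r2\|^2-\|p_n+\tfrac12A^*r\|^2,\tag{3.6}$$
which implies (3.4).

Now take $z=x_0$. Then $\|x_0-\hat z\|^2\le\frac L4\|r\|^2\le f(x_0)$, so $\|x_n-\hat z\|^2\le(n+1)f(x_0)$. The triangle inequality gives the bound on $\|x_n-x_0\|$. If $d(x_N)\le\eta$, it follows that $d(x_0)\le\eta+(\sqrt N+2)\sqrt{f(x_0)}$. Since $x_0\in C$ is arbitrary, (3.5) follows. $\square$

We next show that (3.5) is exact to leading order when one spare dimension is available. The *extended problem* is the SFP in $H_1\times\mathbb R$ and $H_2\times\mathbb R$ with
$$\tilde C=C\times\{0\},\qquad\tilde Q=Q\times\{0\},\qquad\tilde A(x,w)=(Ax,w/\sqrt\gamma).$$
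It satisfies (A1) and (A2), and it has the same $\kappa$ and $N_{CQ}$ as the original problem.

**Theorem 3.4.** *Assume* (A1) *and* (A2). *For the extended problem and every $\eta>0$,*
$$\sqrt{N_*(\eta)}\le\sqrt{\kappa(\eta)}+13.$$
*This is achieved with $\gamma_n=\gamma$, and with $C_n$ and $Q_n$ obtained by linearizing the distance functions of $\tilde C$ and $\tilde Q$ at suitable points.*

*Proof.* We may assume $0<\kappa(\eta)<\infty$. Put $k=\sqrt{\kappa(\eta)/2}$, so that $d\le\eta+k\varphi$ on $C$.

The idea is to store the surplus in (3.3) in the coordinate $w$ and spend it later. Consider the two moves
$$\begin{aligned}(x,w)&\mapsto(x-A^*e,w'),&w'(w'-w)&=\langle e,Ax-e\rangle-\sigma_Q(e),\\(y,w)&\mapsto(y-p,w'),&w'(w'-w)&=\langle p,y-p\rangle-\sigma_C(p).\end{aligned}$$
We call the right sides the *slacks* of the moves. The vectors $(e,w-w')$ and $(p,w-w')$ satisfy (3.3) for the extended problem with equality. So the two moves in succession form one iteration. Below, the suprema $\sigma_Q(e)$ and $\sigma_C(p)$ are always attained. Each set in Remark 3.2(1) is then a supporting halfspace or the whole space, and hence comes from linearizing the distance function.

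For $w\ge0$ and a slack $\alpha\ge-w^2/4$, we use the root $w'=\frac12(w+\sqrt{w^2+4\alpha})\ge w/2$. Since $w'^2=ww'+\alpha=w^2+2\alpha-(w'-w)^2$, we have
$$w'^2\ge w^2+\alpha\ \text{ if }\alpha\ge0,\qquad w'^2\ge w^2+2\alpha-\frac{4\alpha^2}{w^2}\ \text{ if }w>0.\tag{3.7}$$
Let $m=\lceil16k\rceil+32$ and $N=\lceil2(k+1)^2+16k\rceil$, and start from any point of $\tilde C$.

*Step 1.* Perform $m$ iterations with $e=\frac12(I-P_Q)Ax$ and $p=(I-P_C)y$. The slacks are $\varphi(x)^2/4$ and $0$. The first component follows (1.2) with stepsize $\frac12$, so $\varphi$ does not increase, by Lemma 2.2(3). We arrive at a point $(\bar x,w)$ with $\bar x\in C$ and
$$w^2\ge2W,\qquad\text{where }W=m\bar\varphi^2/8\ge4\bar\varphi^2\text{ and }\bar\varphi=\varphi(\bar x).$$
If $d(\bar x)\le\eta$, go to Step 3. Otherwise $\bar\varphi>0$.

*Step 2.* Let $s=P_S\bar x$ and $u=(\bar x-s)/d(\bar x)$. By Lemma 2.1(1), $\langle u,z-s\rangle\le d(z)\le\eta+k\varphi(z)$ for $z\in C$. Since $C$ is weakly compact, the continuous concave function $\langle u,\cdot\rangle-k\varphi$ has a maximizer $\bar z$ on $C$. The optimality condition gives $u=A^*v+\xi$, where $v/k$ is a subgradient of $\operatorname{dist}(\cdot,Q)$ at $A\bar z$ and $\sigma_C(\xi)=\langle\xi,\bar z\rangle$. By Lemma 2.1(2), $\|v\|\le k$ and
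$$\sigma_Q(v)+\sigma_C(\xi)=\langle u,\bar z\rangle-k\varphi(\bar z)\le\langle u,s\rangle+\eta.\tag{3.8}$$

Put $h=(d(\bar x)-\eta)/N$, so that $Nh\le k\bar\varphi$. We perform $N$ iterations with $e=hv$ and $p=h\xi$. The first components are $z_j=\bar x-jhu\in[s,\bar x]\subseteq C$, and $z_N=s+\eta u$. It remains to check that the required roots $w'$ exist.

The slacks in iteration $j$, $0\le j<N$, are
$$\alpha_j=h(\langle v,Az_j\rangle-\sigma_Q(v))-h^2\|v\|^2,\qquad\beta_j=h(\langle\xi,z_{j+1}\rangle-\sigma_C(\xi)).$$
We have $\|v\|^2+\langle\xi,u\rangle\le k^2+1+\sqrt2k\le(k+1)^2$. Hence (3.8) yields
$$\alpha_j+\beta_j\ge h^2\big(N-j-(k+1)^2\big)\ge-h^2N\ge-hk\bar\varphi.\tag{3.9}$$
Moreover $\beta_j\le0$, and $\alpha_j\le hk\varphi(z_j)\le hk\bar\varphi$ by the convexity of $\varphi$. It follows that
$$|\alpha_j|,\ |\beta_j|\le2hk\bar\varphi\le2k^2\bar\varphi^2/N\le\bar\varphi^2.$$
So either move is possible whenever $w^2\ge W$. In that case the loss term $4\alpha^2/w^2$ in (3.7) is at most $\bar\varphi^2$, and also at most $128h^2k^2/m\le8h^2k$.

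Suppose that iteration $j$ starts with $w^2\ge2W$. After its first move, $w^2\ge2W-3\bar\varphi^2\ge W$, so its second move is possible too. By (3.7) and (3.9), the change of $w^2$ in this iteration is at least $2h^2(N-j-(k+1)^2-8k)$. The total change over the first $J\le N$ iterations is then at least
$$Jh^2\big(2N-J+1-2(k+1)^2-16k\big)\ge0.$$
By induction, every iteration starts with $w^2\ge2W$, and all the moves are possible.

*Step 3.* Perform one iteration with $e=p=0$. Both slacks vanish. Take $w'=w$ in the first move and the other root $w'=0$ in the second.

The final point is within distance $\eta$ of $S\times\{0\}$. The number of iterations is at most
$$m+N+1\le2k^2+36k+37\le(\sqrt2k+13)^2.$$
This completes the proof. $\square$

**Remark 3.5.** The run above uses knowledge of $S$. Its purpose is to show that (3.5) is exact, and it is not a practical method. The idle coordinate cannot be omitted in general. If $H_1=H_2=\mathbb R$, $C=[-1,1]$, $Q=\{0\}$, $A=g\in(0,1)$ and $\gamma=1$, then every run has $|x_{n+1}|\ge(1-g^2)|x_n|$. Thus $N_*(\eta)\to\infty$ as $\eta\to0$, whereas $\kappa(\eta)\le2/g^2$.

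We now compare the best run with exact projections. No extension of the problem is needed here.

**Theorem 3.6.** *Assume* (A1) *and* (A2). *Let $\omega=2/(2-\gamma L)$ and $R^2=\sup_C(d^2+\omega\gamma f)$.*

(i) *For $0<\delta<1$ and $0<\eta<R$,*
$$N_{CQ}(\eta)\le1+\left(1+\frac{\big(\sqrt{N_*(\delta\eta)}+2+\sqrt\omega\big)^2}{2(1-\delta)^2}\right)\ln\frac R\eta.$$

(ii) *Inequality* (1.7) *holds for every $\nu>0$.*

*Proof.* Let $\{x_n\}$ be generated by (1.2) from $x_0\in C$. Write $d_n=d(x_n)$, $f_n=f(x_n)$, $\Delta=x_{n+1}-x_n$ and $s=P_Sx_n$. By Lemma 2.1(1) and Lemma 2.2(1)–(2),
$$\begin{aligned}d_{n+1}^2&\le\|x_n-\nabla f(x_n)-s\|^2-\|\Delta+\nabla f(x_n)\|^2\\&=d_n^2-2\langle\nabla f(x_n),x_n-s\rangle-2\langle\nabla f(x_n),\Delta\rangle-\|\Delta\|^2\\&\le d_n^2-2f_n-2f_{n+1}+(L-1)\|\Delta\|^2.\end{aligned}$$
Lemma 2.2(3) gives $\|\Delta\|^2\le\omega(f_n-f_{n+1})$, and in particular $f_{n+1}\le f_n$. Hence $u_n=(d_n^2+\omega f_n)^{1/2}$ satisfies $u_n^2-u_{n+1}^2\ge4f_{n+1}$.

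Put $K(\eta)=(\sqrt{N_*(\eta)}+2+\sqrt\omega)^2$. Whenever it is finite, (3.2) and (3.5) give $u_{n+1}\le\eta+\sqrt{K(\eta)f_{n+1}}$. Thus (2.1) holds. Part (i) follows from Lemma 2.4(i). Part (ii) follows from Lemma 2.4(ii), applied with any $a>\limsup_{\eta\to0}\eta^\nu N_*(\eta)$. $\square$

Under Slater's condition for $c$ and for $q$ separately, no linearization point gives a better exponent than $x_n$ or $y_n$.

**Corollary 3.7.** *Assume* (A1) *and* (A2). *Let $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c$ and $q$ are convex, are Lipschitz on bounded sets, and each take a negative value. Suppose that $N_*(\eta)=O(\eta^{-\nu})$ for some $\nu>0$. Take $\gamma_n=\gamma$, $Q_n=H_q(Ax_n)$, and either $C_n=H_c(x_n)$ or $C_n=H_c(y_n)$. Then $d(x_n)\le\eta$ after $O(\eta^{-\nu})$ iterations, uniformly in $x_0\in C$.*

*Proof.* Below, $M$ denotes constants independent of $n$, $x_0$ and $\eta$. By (3.6) with $z\in S$, all iterates lie in a fixed bounded set, and
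$$(\|e_n\|+\|p_n\|)^2\le M\big(d(x_n)^2-d(x_{n+1})^2\big).$$
If $c(x^\circ)<0<c(x)$, then convexity along the segment $[x^\circ,x]$ gives Robinson's bound [15]
$$\operatorname{dist}(x,C)\le\|x-x^\circ\|\,c(x)/|c(x^\circ)|.$$
The same holds for $q$. By the definition of the halfspaces, $q(Ax_n)\le M\|e_n\|$, and either $c(x_n)\le M\|x_n-x_{n+1}\|$ or $c(y_n)\le M\|p_n\|$. In both cases,
$$\operatorname{dist}(x_n,C)+\varphi(x_n)\le M(\|e_n\|+\|p_n\|).$$
When $\kappa(\eta)$ is finite, (3.2) at $z=P_Cx_n$ therefore gives
$$d(x_{n+1})\le d(x_n)\le\eta+M\big(1+\sqrt{\kappa(\eta)}\big)(\|e_n\|+\|p_n\|).$$
So $u_n=d(x_n)$ satisfies (2.1) with $K=M(1+\sqrt\kappa)^2$. This is $O(\eta^{-\nu})$ by (3.5), and Lemma 2.4(ii) applies. $\square$

The same method shows that no choice of sets can compensate for the term $\epsilon$ in (1.4).

**Theorem 3.8.** *Assume* (A1). *In* (3.1), *replace $\gamma_n$ by the stepsize* (1.4) *with $\epsilon>0$ and $\rho_n\le\rho<4$. If $0<2\eta<\sup_Cd$, then there is an $x_0\in C$ such that, for every choice of $C_n$ and $Q_n$, the inequality $d(x_n)\le\eta$ implies*
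$$n\ge\frac{(4-\rho)^3\epsilon^2}{108\,\rho\,\|A\|^4\eta^2}.$$

*Proof.* By the convexity of $C$ we can choose $x_0\in C$ with $d(x_0)=2\eta$. Then $r=\varphi(x_0)\le2\eta\|A\|$. Let $e=(I-P_{Q_n})Ax_n$ and $t=\|e\|$. As in Theorem 3.3, $\langle e,A(x_n-x_0)\rangle\ge t^2-tr$. Also $\tau_n\|A^*e\|^2\le\rho t^2/2$ and $\tau_n\le\rho t^2/(2\epsilon^2)$. Since $x_0\in C_n$, we get
$$\begin{aligned}\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2&\le\tau_nt\big(2r-(2-\tfrac\rho2)t\big)\\&\le\frac{\rho}{2\epsilon^2}\max_{s\ge0}s^3\big(2r-(2-\tfrac\rho2)s\big)=\frac{27\rho r^4}{4(4-\rho)^3\epsilon^2}.\end{aligned}$$
The inequality $d(x_n)\le\eta$ forces $\|x_n-x_0\|\ge\eta$, and the result follows by summation. $\square$

## 4. A lower bound for the split equality problem

For problem (1.5) we use the following assumption.

(A3) The solution set $S\subseteq C\times Q$ is nonempty, $C$ and $Q$ are bounded, and $\gamma>0$ satisfies $\gamma\max\{\|A\|^2,\|B\|^2\}<1$.

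**Algorithm 4.1.** Let $z_0=(x_0,y_0)\in C\times Q$. Given $z_n=(x_n,y_n)$, choose in any manner closed convex sets $C_n\supseteq C$ and $Q_n\supseteq Q$, and put
$$\begin{cases}x_{n+1}=P_{C_n}(x_n-\gamma A^*(Ax_n-By_n)),\\y_{n+1}=P_{Q_n}(y_n+\gamma B^*(Ax_{n+1}-By_n)).\end{cases}$$

**Remark 4.2.** This scheme contains the relaxed alternating algorithms of [13] and [17] over their whole stepsize range. We measure distances in the equivalent Hilbert norm
$$\|(x,y)\|_\gamma^2=\|x\|^2-\gamma\|Ax\|^2+\|y\|^2,$$
which is the Lyapunov function used in those papers. Let $d$ be the distance to $S$ in this norm, and let $f(x,y)=\frac12\|Ax-By\|^2$. Define $N_*$ and $N_{CQ}$ as before, with initial points in $C\times Q$. Here $N_{CQ}$ refers to $C_n=C$ and $Q_n=Q$.

**Theorem 4.3.** *Under* (A3), *every sequence generated by Algorithm 4.1 satisfies*
$$\|z_n-z_0\|_\gamma\le(\sqrt n+2)\sqrt{\gamma f(z_0)}.\tag{4.1}$$
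*Moreover, both conclusions of Theorem 3.6 hold with $\omega=0$ and $R=\sup_{C\times Q}d$.*

*Proof.* After scaling $A$ and $B$, let $\gamma=1$. Fix $\bar z=(\bar x,\bar y)\in C\times Q$ and put
$$r=A\bar x-B\bar y,\quad g_n=Ax_{n+1}-By_n,\quad h_n=Ax_{n+1}-By_{n+1},\quad V_n=\|z_n-\bar z\|_\gamma^2.$$
Lemma 2.1(1), applied to the two projections, gives
$$\begin{aligned}\langle(I-A^*A)(x_n-x_{n+1}),x_{n+1}-\bar x\rangle&\ge\langle g_n,A(x_{n+1}-\bar x)\rangle,\\\langle y_n-y_{n+1},y_{n+1}-\bar y\rangle&\ge-\langle g_n,B(y_{n+1}-\bar y)\rangle.\end{aligned}$$
Twice their sum reads $V_n-V_{n+1}-\|z_{n+1}-z_n\|_\gamma^2\ge2\langle g_n,h_n-r\rangle$. Since $g_n-h_n=B(y_{n+1}-y_n)$, we have $\|z_{n+1}-z_n\|_\gamma\ge\|g_n-h_n\|$. Hence
$$V_n-V_{n+1}\ge\|g_n\|^2+\|h_n\|^2-2\langle g_n,r\rangle.\tag{4.2}$$
Write $2g_n=g_n+h_n+B(y_{n+1}-y_n)$ and complete two squares. This gives
$$V_{n+1}-V_n\le f(\bar z)+\langle B^*r,y_{n+1}-y_n\rangle.$$
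With $\bar z=z_0$, summation yields $V_n\le nf(z_0)+\sqrt{2f(z_0)V_n}$, which implies (4.1).

It follows that $d\le\eta+(\sqrt{N_*(\eta)}+2)\sqrt f$ on $C\times Q$ whenever $N_*(\eta)$ is finite. Now let the projections be exact. Lemma 2.2(3), applied to $f(x_{n+1},\cdot)$ on $Q$, gives $\|h_n\|\le\|g_n\|$. Taking $\bar z$ in (4.2) to be the solution nearest to $z_n$, we obtain
$$d(z_n)^2-d(z_{n+1})^2\ge4f(z_{n+1}).$$
Thus $u_n=d(z_n)$ satisfies (2.1) with $K=(\sqrt{N_*}+2)^2$, and Lemma 2.4 completes the proof. $\square$

## 5. Extremal examples

In this section we give two examples showing that Theorem 3.6 is sharp. In both, the fast runs are produced by (1.3).

Let $E$ be a Hilbert space and let $H_1=E\times\mathbb R\times\mathbb R$, with points $(X,w,Y)$. Put
$$A(X,w,Y)=Y,\qquad q(Y)=Y,\qquad Q=(-\infty,0],\qquad\gamma=1.$$
Then $H_q(Ax_n)=Q$. With $\rho_n=2$ and $\epsilon=0$, the first half of (1.3) replaces $Y$ by $\min\{Y,0\}$. So (1.3) generates runs of Algorithm 3.1 with $\gamma_n=1$.

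**Lemma 5.1.** *Let $0<g\le1$ and $0\le\eta'<\eta\le1$. Let $C$ be closed and convex with*
$$0\in C\subseteq\{(X,0,Y)\mid\|X\|\le1,\ 0\le Y\le1,\ g(\|X\|-\eta')\le Y\}.$$
*Then $C=\{c\le0\}$ for a Lipschitz convex function $c$ with the following property. From every $x_0\in C$, algorithm* (1.3) *with $\rho_n=2$ and $\epsilon=0$ gives $\|x_n\|\le\eta$ for all*
$$n\ge\frac2{g^2}+6\ln\frac3g+\log_2\frac1{\eta-\eta'}+6.$$

*Proof.* Let $T=3/g$. For $0\le t\le T$, put $b(t)=\max\{t/g,\frac12\sqrt{(1-t^4)_+}\}$ and
$$\psi_t(X,w,Y)=t(\|X\|-\eta')+\tfrac12(1-t^2)w-b(t)Y.$$
Define
$$\Psi=\max_{0\le t\le T}\psi_t,\qquad c=\max\Big\{\Psi,\ \frac{\eta-\eta'}6\operatorname{dist}(\cdot,C)\Big\}.$$
Since $\Psi\le0$ on $C$, we have $C=\{c\le0\}$. Since $0\in S$, we have $\|x_{n+1}\|\le\|y_n\|\le\|x_n\|\le\sqrt2$. It therefore suffices to count the indices with $\|y_n\|>\eta$.

Consider such an index, and suppose that $y_n=(X,w,0)$ with $w\ge0$ and $s=\|X\|-\eta'\ge0$. This holds for $n=0$, and the formulas below show that it persists. Taking $t=1$ and $t=0$ gives $\Psi(y_n)\ge\max\{s,w/2\}$. Hence
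$$3\Psi(y_n)\ge s+w>\eta-\eta'.$$
Since $\operatorname{dist}(y_n,C)\le\sqrt2$, it follows that $c=\Psi$ near $y_n$. The maximizing parameter is unique: $t=T$ if $w=0$, and $t=\min\{T,s/w\}$ otherwise. By Lemma 2.3, the only subgradient of $c$ at $y_n$ is
$$\xi=\Big(\frac{tX}{\|X\|},\ \frac{1-t^2}2,\ -b(t)\Big),\qquad\|\xi\|^2=\frac{(1+t^2)^2}4+b(t)^2,$$
where the first entry is $0$ if $t=0$. Thus $x_{n+1}=y_n-\mu\xi$ with $\mu=\Psi(y_n)/\|\xi\|^2$. The last coordinate of $x_{n+1}$ is positive, so that of $y_{n+1}$ is $0$. Provided that $\mu t\le s$, the values of $s$ and $w$ at $y_{n+1}$ are
$$s'=s-\mu t,\qquad w'=w+\tfrac12\mu(t^2-1).$$

In the first iteration $w=0$, $s>0$, $t=T$ and $\mu=Ts/\|\xi\|^2$. Hence $s'>0$, $w'>0$ and
$$\frac{s'}{w'}=\frac{T^2-1}{2T}+\frac{2T}{9-g^2}<T.$$

Now suppose that $w>0$ and $t=s/w\le T$. Then $\Psi(y_n)=\frac12w(1+t^2)$, and so
$$s'=(1-\theta)s,\qquad w'=(1-\theta+\lambda)w,\qquad\text{where }\theta=\frac{1+t^2}{2\|\xi\|^2},\ \ \lambda=\frac{(1+t^2)^2}{4\|\xi\|^2}.$$
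The inequality $b(t)^2\ge(1-t^4)/4$ gives $\theta\le1$. Therefore $s'\ge0$, $w'>0$ and $t'=s'/w'\le t/(1+\lambda)$. Moreover, $\theta=1$ whenever $b(t)>t/g$, and in particular whenever $t\le1/T$.

Consider an iteration, after the first, in which $s'>0$. It must have $b(t)=t/g$ and $\zeta=-\ln t\in[-\ln T,\ln T]$. Put $m(\zeta)=2+(g\cosh\zeta)^{-2}$. Then $1+1/\lambda=m(\zeta)$, so $\zeta'=-\ln t'$ satisfies
$$\zeta'-\zeta\ge\ln(1+\lambda)\ge\frac\lambda{1+\lambda}=\frac1{m(\zeta)}.$$
Let $F(\zeta)=3\zeta+g^{-2}\tanh\zeta$, so that $F'=1+m$, and let $h=1/m(\zeta)$. Since $|m'|\le2m$,
$$F(\zeta')-F(\zeta)\ge h+m(\zeta)\int_0^he^{-2r}\,dr\ge h+m(\zeta)(h-h^2)=1.$$
Hence the number of such iterations is at most $1+F(\ln T)-F(-\ln T)\le1+6\ln T+2/g^2$.

One more iteration gives $s=0$. From then on $t=0$ and $w'=w/2$. Since $w\le\sqrt2$ and $\|y_n\|\le\eta'+w$, at most $\log_2\frac1{\eta-\eta'}+\frac32$ further indices have $\|y_n\|>\eta$. Adding these counts and using $\|x_{n+1}\|\le\|y_n\|$ proves the lemma. $\square$

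**Example 1.** Let $E=\mathbb R$, $0<g\le1$ and
$$C=\{(X,0,Y)\in\mathbb R^3\mid|X|\le1,\ g|X|\le Y\le1\}.$$
Then $S=\{0\}$, and $R\le\sqrt3$ in Theorem 3.6. From $x_0=(1,0,g)$, algorithm (1.2) gives $x_n=(1+g^2)^{-n}x_0$. Hence $N_{CQ}(\eta)\ge g^{-2}\ln(1/\eta)$.

By Lemma 5.1 with $\eta'=0$, algorithm (1.3) with a suitable $c$ reaches any fixed accuracy within $(2+o(1))/g^2$ iterations as $g\to0$. Therefore
$$\liminf_{g\to0}\frac{N_{CQ}(\eta)}{N_*(\delta\eta)}\ge\frac12\ln\frac1\eta\qquad(0<\delta,\eta<1).$$
So the logarithm in Theorem 3.6(i) cannot be removed, and its limiting coefficient $\frac12$ as $\delta\to0$ cannot be lowered.

**Example 2.** Let $\nu>0$ and $p=1+\nu/2$. Let $E=L^2(0,1)$, let $(MX)(r)=(e^r-1)X(r)$, and put
$$C=\big\{(X,0,Y)\mid\max\{\|X\|^p,\|M^{1/2}X\|\}\le Y\le1\big\}.$$
Again $S=\{0\}$. We show that, as $\eta\to0$,
$$N_*(\eta)\sim\frac{\eta^{-\nu}}{\nu\Lambda(\nu)},\qquad N_{CQ}(\eta)\sim\frac{\eta^{-\nu}}\nu.\tag{5.1}$$

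For the first relation, let $g(\eta)=\min_{t>\eta}t^p/(t-\eta)$. The minimum is attained at $t_\eta=p\eta/(p-1)$, and
$$\frac2{g(\eta)^2}=\frac{8\nu^\nu}{(\nu+2)^{\nu+2}}\,\eta^{-\nu}=\frac{\eta^{-\nu}}{\nu\Lambda(\nu)}.$$
For small $\eta$, Lemma 5.1 applies with $\eta'=\eta-\eta^2$ and $g=g(\eta')$. It provides a level function $c$ for which (1.3) needs at most $(1+o(1))\eta^{-\nu}/(\nu\Lambda(\nu))$ iterations from every $x_0\in C$.

Conversely, a function $X$ of norm $t_\eta$ supported close enough to $0$ has $\|M^{1/2}X\|\le t_\eta^p$. For small $\eta$, the point $(X,0,t_\eta^p)$ then lies in $C$ and shows that $\kappa(\eta)\ge2/g(\eta)^2$. Together with (3.5), this proves the first relation in (5.1).

For the second relation, fix $0<a<1/\nu$ and put $\beta=2/\nu$. With $\Gamma$ denoting the gamma function, let
$$X_n(r)=\Big(\frac{(2a)^\beta}{\Gamma(\beta)}\,r^{\beta-1}\Big)^{1/2}e^{-nr},\qquad z_n=(X_n,0,\|M^{1/2}X_n\|).$$
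The substitution $r\mapsto r/(2n)$ gives, as $n\to\infty$,
$$\|X_n\|^2\sim\Big(\frac an\Big)^\beta,\qquad\|X_n\|^{2p}\sim\frac an\Big(\frac an\Big)^\beta,\qquad\|M^{1/2}X_n\|^2\sim\frac1{\nu n}\Big(\frac an\Big)^\beta.$$
Since $a<1/\nu$, there is an $n_0$ such that $z_n\in C$ for all $n\ge n_0$.

The projection of $(X_n,0,0)$ onto the larger set $\{(X,0,Y)\mid\|M^{1/2}X\|\le Y\}$ is found by minimizing $\|X-X_n\|^2+\langle MX,X\rangle$. The minimizer is $(I+M)^{-1}X_n=X_{n+1}$, so this projection is $z_{n+1}$. For $n\ge n_0$ it lies in $C$, and hence it is also the projection onto $C$. Thus $\{z_n\}_{n\ge n_0}$ is generated by (1.2).

Since $d(z_n)\ge\|X_n\|\sim(a/n)^{1/\nu}$, we obtain $\liminf_{\eta\to0}\eta^\nu N_{CQ}(\eta)\ge a$. Letting $a\uparrow1/\nu$ gives the lower estimate for $N_{CQ}$ in (5.1). The upper estimate follows from (1.7) and the first relation.

By (5.1), $N_{CQ}(\eta)/N_*(\eta)\to\Lambda(\nu)$. Hence the constant in (1.7) is the best possible for every $\nu>0$. The set $C$ in this example is fixed, and only its level function depends on $\eta$.
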